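# Sparse Quantum Solvers Without Energy Scale Degradation: Optimization and Sampling at a Fixed Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum annealers have sparse connectivity, bounded couplings and a fixed temperature. Dinh and Cong showed that minor-embedding a spin of degree $\Delta$ can raise the effective temperature by a factor $\sqrt\Delta$, and argued that this loss is inherent to sparse hardware. We prove that, in their Gibbs-sampling model, it can be removed entirely. A square lattice with coefficients in $\{0,\pm1\}$, held at any fixed temperature below the Onsager point, can optimize every $n$-spin Ising problem and sample it at every temperature. For polynomially bounded weights it needs $O(n^2\log^6 n)$ qubits, within polylogarithmic factors of a clique embedding. It finds an exact ground state from $O(\log n)$ samples, with exponentially small failure probability. We also identify the cause of the degradation. Under the randomized exponential time hypothesis, the best effective inverse temperature of an $N$-qubit encoding that preserves the free energy is $N/(n^2\sqrt\Delta)$, up to polylogarithmic factors, on problems with the energy range of a spin glass. Our encoding escapes this law by representing only a narrow window of energies.

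## 1. Introduction

An annealer receives an optimization problem as an Ising Hamiltonian. Problems of interest are often dense, while the hardware is a two-dimensional graph of bounded degree. The usual bridge is minor-embedding [2], which represents each of the $n$ logical spins by a chain and uses $O(n^2)$ qubits.

Chains must be strong enough to stay intact. Since couplings are bounded, strengthening the chains means scaling the problem down. Dinh and Cong [1] modeled the solver as a Gibbs sampler at a fixed inverse temperature $\beta$. For a star of degree $\Delta$ whose center is split into two qubits, they proved that chain consistency forces an effective inverse temperature $\beta_{\rm eff}=O(1/\sqrt\Delta)$. The solution probability then decays exponentially. They concluded that sparse connectivity is itself a barrier to quantum utility.

That conclusion concerns every way of programming the machine, whereas the proof concerns one embedding. In this work we ask what a sparse machine at a fixed temperature can do under an arbitrary efficient encoding with about $n^2$ qubits.

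Our contributions are as follows.

- We encode any Ising problem on a square lattice of nearly quadratic size, with unit couplings, so that logarithmically many samples give an exact ground state. Each sample fails with probability at most $e^{-n}$, even with small control errors (Theorem 4.2).
- We show that the same lattice samples the Gibbs distribution of the problem at *any* target temperature, including zero (Theorem 4.3). The size bound does not depend on the degree or the target temperature, and the weights enter only through their bit length.
- We prove that the $\sqrt\Delta$ law holds for every efficient encoding that preserves the free energy, assuming the randomized exponential time hypothesis. We also determine the exchange rate between qubits and energy scale for such encodings (Theorem 5.1).

As in [1], the machine is an ideal equilibrium sampler. We make no claim about the time it needs to reach equilibrium.

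**Related work.** Choi [2] gave sufficient chain strengths that grow linearly with the degree. Venturelli et al. [3] observed square-root growth for fully connected spin glasses. The parity encoding [4] also needs constraint strengths that grow with the problem size [5], and Marshall et al. [6] showed how embedding damages Gibbs sampling. Albash, Martin-Mayor and Hen [7] argued that the temperature of an annealer must fall as problems grow, and named error correction as a possible alternative.

Nested quantum annealing correction [8] is the closest proposal of that kind. It lowers the effective temperature by repetition. Its support comes from mean-field analysis and experiments, and the nested Hamiltonian must still be minor-embedded. De las Cuevas and Cubitt [9] proved that the square lattice with fields is universal when large couplings are allowed. For the harder task of reproducing a quantum spectrum, Mozgunov [10] realizes all-to-all couplings in two dimensions at a polynomial cost in energy scale. To our knowledge, no earlier encoding of dense problems combines bounded couplings, a fixed temperature and $n^{2+o(1)}$ qubits.

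Several of our ingredients are known. The random linear test is due to Freivalds [11]. Dividing a Hamiltonian among coupled copies resembles the Suzuki–Trotter representation [12]. Two-phase gadgets with nearly independent terminals are due to Sly [13], and Goldberg, Jerrum and McQuillan [14] built planar ones. Our lower bound uses lattice cutting [15] and random embeddings of $\ell_2$ into $\ell_1$ [16]. The new elements are the layered encoding and the bound on its excited states in Lemma 3.2.

**Organization.** Section 2 fixes the model and states the results we cite. Section 3 constructs the encoding. Section 4 gives the main theorems, and Section 5 treats encodings that preserve the free energy. Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Ising Hamiltonians

A problem on $n\ge2$ spins is a nonzero Hamiltonian
$$H_p(s)=\sum_i h_is_i+\sum_{i<j}J_{ij}s_is_j,\qquad s\in\{\pm1\}^n,$$
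with integer coefficients. We write
$$W=\sum_i|h_i|+\sum_{i<j}|J_{ij}|,\qquad B=\lceil\log_2(2W+1)\rceil,\qquad E_0=\min_sH_p(s).$$
For any Hamiltonian $H$, the Gibbs distribution is $P(s\mid H,\beta)=e^{-\beta H(s)}/Z(H,\beta)$. At $\beta=\infty$ it is uniform on the ground states. We reserve $\beta$ for the hardware and write $\gamma$ for the inverse temperature at which we want to sample $H_p$.

### 2.2 The Sparse Ising Machine

Let $\beta_c=\frac12\ln(1+\sqrt2)$, and fix $\beta_c<\beta_1\le\beta_2<\infty$. A *program* is a nearest-neighbor Ising Hamiltonian $H_e$ on a rectangle of $\mathbb Z^2$, with all couplings and fields in $\{0,\pm1\}$. The machine returns a sample from $P(\cdot\mid H_e,\beta)$ for some $\beta\in[\beta_1,\beta_2]$.

This is the sampler of [1] on the square lattice. Programs need no rescaling, and they run on any hardware graph that contains the rectangle as a subgraph. Implicit constants depend only on $\beta_1$ and $\beta_2$. In Sections 3 and 4 the encoder does not need to know $\beta$.

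### 2.3 Known Results

**Random-cluster model.** Let $\phi_S$ be the FK-Ising measure on a rectangle $S$, with free boundary conditions and edge parameter $1-e^{-2\beta}$. We use its standard properties [17]: the Edwards–Sokal coupling, the FKG inequality, the domain Markov property, and monotonicity in $\beta$ and in the boundary conditions. Given all other edges, an edge is open with probability between $\tanh\beta$ and $1-e^{-2\beta}$.

A *dual path* is a path in $\mathbb Z^2+(\frac12,\frac12)$ each of whose steps crosses a closed edge of $S$. There are $C,c>0$ such that, for all rectangles $S$ and all $\beta\ge\beta_1$,
$$\phi_S(\text{a dual path joins }x\text{ to }y)\le Ce^{-c\|x-y\|_\infty}.\tag{1}$$
Indeed, the dual model is subcritical, so its connectivities decay exponentially in infinite volume [18]. Alexander [19] proved that such decay then holds uniformly over simply connected finite volumes and boundary conditions. For $\tanh\beta_1>2/3$, (1) also follows by counting paths.

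**Complexity.** The randomized exponential time hypothesis (rETH) states that no bounded-error algorithm decides 3SAT with $\nu$ clauses in time $2^{o(\nu)}$; see [20]. We use it only for lower bounds.

Dinur's PCP theorem [21] and standard linear-size reductions [22] give constants $c_*,d,\xi>0$ and a polynomial-time map from 3SAT with $\nu$ clauses to Not-All-Equal-3SAT with $O(\nu\log^{c_*}\nu)$ clauses. Each variable occurs at most $d$ times. Satisfiable formulas map to satisfiable instances. Otherwise, every assignment violates at least a fraction $\xi$ of the clauses.

## 3. A Layered Encoding Without Energy Rescaling

A chain breaks because its two halves see different parts of the problem and can gain energy by disagreeing. We remove this incentive by building $K$ layers, each of which sees the *whole* objective with weight $1/K$.

Two obstacles arise. A layer that evaluates a dense $H_p$ directly needs about $n^2$ gates. We therefore let the machine guess the local fields, and each layer checks just one random linear equation. Also, $K$ must exceed the range of $\gamma H_p$, so that a fault in one layer gains little. We therefore clip the energy to a window.

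### 3.1 The Layered Circuit

Fix integers $\theta\in[-W,W]$ and $R\in[1,2W]$, and rationals $\gamma>0$ and $\varepsilon\in(0,\frac12]$. The *window Hamiltonian* is
$$H^{\theta,R}(s)=\min\{\max\{H_p(s)-\theta,\,0\},\,R\}.$$
Put
$$K=n+\lceil\gamma R\rceil,\qquad L=\Big\lceil\log_2\frac{nW(2+\gamma)}{\varepsilon}\Big\rceil,\qquad Q=2^{B+3}\lceil8/\varepsilon^2\rceil.$$

**Words.** A *word* $w=(s,y)$ consists of $s\in\{\pm1\}^n$ and integers $y_1,\dots,y_n\in[-W,-W+2^B)$. Each $y_i$ is stored as the $B$ bits of $y_i+W$, so words correspond bijectively to strings of $n(B+1)$ bits. A word is *valid* if
$$y_i=h_i+\sum_{j>i}J_{ij}s_j\quad\text{for all }i.$$
Each $s$ extends to exactly one valid word $w(s)$. The *claimed energy* of a word is
$$\bar E(w)=\min\Big\{\max\Big\{\sum_is_iy_i-\theta,\,0\Big\},\,R\Big\}.$$
It has $B$ bits, and $\bar E(w(s))=H^{\theta,R}(s)$.

The word is a free input of the circuit. It travels on a bus through $K$ layers, and each layer applies two tests to it.

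**Fingerprint test.** For each layer, the encoder draws an independent uniform vector $r\in\{0,\dots,Q-1\}^n$ and hard-wires the test
$$\sum_ir_iy_i-\sum_j\Big(\sum_{i<j}r_iJ_{ij}\Big)s_j=\sum_ir_ih_i.$$
Valid words always pass. A fixed invalid word passes with probability at most $1/Q$. Since $K\ge n$,
$$\sum_{w\text{ invalid}}Q^{-K}\le2^{n(B+1)}Q^{-K}\le\frac{\varepsilon^2}{8}\,4^{-K}.\tag{2}$$

**Coin test.** Each layer has its own free inputs $\chi_0,\dots,\chi_{B-1}\in\{0,\dots,2^D-1\}$, called *coins*. Together they take $V=2^{BD}$ values. Choose integers $\alpha_j\le2^D$ with
$$0\le\alpha_j2^{-D}-e^{-\gamma2^j/K}\le2^{1-D}.$$
The layer requires $\chi_j<\alpha_j$ whenever bit $j$ of $\bar E(w)$ is 1.

Let $a(w)$ be the fraction of coin values that pass. It is the product of $\alpha_j2^{-D}$ over these $j$. Each such $j$ has $\gamma2^j\le\gamma R\le K$, so rounding increases its factor by a ratio of at most $1+6\cdot2^{-D}$. Hence a suitable $D=O(L)$ gives
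$$e^{-\gamma\bar E(w)}\le a(w)^K\le(1+\varepsilon/4)\,e^{-\gamma\bar E(w)},\qquad e^{-1}\le a(w)\le1.\tag{3}$$

### 3.2 Counting Excited States

We first turn the circuit into a lattice Hamiltonian by standard gadgets.

**Lemma 3.1 (Layout).** *The circuit can be laid out as an acyclic array of $M$ cells, with $O(nL)$ columns and $O(KL)$ rows. Each cell is a Boolean circuit of bounded size, wired to its neighbors. The top row holds the word, and each bus bit runs down one column. Each layer occupies $D$ rows and receives only the bus from above.*

*Replacing each cell $c$ by a square tile of fixed size gives a nearest-neighbor Hamiltonian on $M'=O(M)$ spins,*
$$G(z)=\sum_cG_c(z)=G_0+\sum_{uv}A_{uv}z_uz_v+\sum_vp_v(1-z_v).$$
*For an absolute constant $q$, it has the following properties.*

1. *The coefficients are integers with $|A_{uv}|\le q$ and $0\le p_v\le q$. If $G(z)=0$, then $z_v=1$ wherever $p_v>0$.*
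2. *$G_c$ takes nonnegative integer values. It depends on at most $q$ spins, namely those of its tile and the port spins of adjacent tiles that carry its incoming wires. The positions of ports and free inputs do not depend on the fingerprints.*
3. *Fix the incoming ports and free inputs of $c$. If the tests in $c$ pass, then $G_c=0$ has exactly one solution, and its outgoing ports carry the outputs of $c$. Otherwise it has no solution.*

Call a cell *faulty* in a configuration $z$ if $G_c(z)>0$. Let $w_k(z)$ be the word on the ports entering layer $k$. The next lemma is the core of the argument.

**Lemma 3.2 (Cost of Faults).** *Let $g$ be a function from words to $[0,1]$ that does not depend on the fingerprints. Set $f(w)=\max\{g(w)a(w),1/Q\}$ for valid words and $f(w)=1/Q$ for invalid words. Let $\Gamma=2^qMQ$. For every $j\ge0$,*
$$\mathbb E\sum_{z\text{ with }j\text{ faulty cells}}\ \prod_{k=1}^Kg(w_k(z))\ \le\ \Gamma^j\,V^K\sum_wf(w)^K,$$
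*where the expectation is over the fingerprints.*

A fault may break the bus, corrupt a sum or bypass a test. In every case it gains a factor of at most $\Gamma=2^{O(L)}$ in this bound. A penalty of size $O(L)$ per fault therefore suffices, whatever the degree.

### 3.3 Penalties from Unit Couplings

We obtain this penalty by replacing each spin of $G$ with a ferromagnetic block. The blocks fluctuate at every positive temperature, so we must show that their fluctuations do not favor some zero-energy configurations over others.

**Lemma 3.3 (Ferromagnetic Blocks).** *There is $m_0>0$ with the following property. For every $T\ge1$ and $\zeta\in(0,\frac12)$, there is a square of side $O(T(T+\log(1/\zeta)))$ with $T$ equally spaced terminals on each side. For every $\beta\in[\beta_1,\beta_2]$ there is $m\in[m_0,1)$ such that, under the zero-field unit ferromagnet on the square, each configuration $\tau$ of the terminals has probability within a factor $1\pm\zeta$ of*
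$$\frac12\sum_{z=\pm1}\ \prod_u\frac{1+mz\tau_u}{2}.$$

**Lemma 3.4 (Amplification).** *For $\lambda\ge1$, one can build from $G$ a program with one block of side $O((\lambda+\log(M'/\varepsilon))^2)$ per spin, and a majority-vote readout $\hat z_v$ of each block. The law of $\hat z$ is pointwise within a factor $1+\varepsilon/4$ of the law produced by the following experiment.*

1. *Draw $z$ with probability proportional to a weight $\omega(z)$, where $\omega(z)=1$ if $G(z)=0$ and $\omega(z)\le e^{-\lambda G(z)}$ otherwise.*
2. *Flip each spin independently, with probability at most $\varepsilon/(4M')$.*

The complete encoding is summarized below.

> **Layered Encoding of $(H_p,\theta,R,\gamma,\varepsilon)$**
>
> 1. *Layering:* Draw $K$ fingerprints and form the layered circuit.
> 2. *Tiling:* Convert the circuit into $G$ by Lemma 3.1.
> 3. *Amplification:* Apply Lemma 3.4 with $\lambda=\ln(32\Gamma/\varepsilon^2)$ to obtain the program $H_e$.
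> 4. *Readout:* Draw one sample. For $k=1,\dots,K$, let $\hat s_k$ be the spin part of $w_k(\hat z)$. No sample is discarded.

## 4. Optimization and Sampling at a Fixed Temperature

### 4.1 Sampling an Energy Window

**Theorem 4.1 (Window Sampling).** *The layered encoding is computable in time polynomial in $K$, $L$ and the input length. It occupies an $O(nL^3)\times O(KL^3)$ rectangle, so it uses*
$$\boxed{N=O\big(n\,(n+\gamma R)\,L^6\big)}$$
*qubits. With probability at least $1-\varepsilon$ over the fingerprints, the law of $\hat s_1$ is within total variation distance $\varepsilon$ of $P(\cdot\mid H^{\theta,R},\gamma)$ for every $\beta\in[\beta_1,\beta_2]$.*

The cost is governed by $\gamma R$, the width of the window in units of the target temperature. The problem has only $2^n$ states, so states with $\gamma(H_p-E_0)\gg n$ have negligible total weight. A correctly placed window with $\gamma R=O(n)$ is therefore always enough, and binary search places it.

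### 4.2 Removing the Degradation

**Theorem 4.2 (Optimization).** *A randomized polynomial-time algorithm finds an exact ground state of any $H_p$ with probability at least $1-Be^{-n}$. It draws one sample from each of at most $B=\lceil\log_2(2W+1)\rceil$ programs, and each program has*
$$N=O\big(n^2\log^6(nW)\big)$$
*qubits. The same holds if every coupling and field of the rectangle suffers an independent centered Gaussian error of standard deviation at most $c/(\sqrt n\log^3(nW))$, for a small constant $c>0$.*

**Theorem 4.3 (Sampling).** *Let $\gamma\in(0,\infty]$ and $2^{-n}\le\varepsilon\le\frac12$. Given $H_p$ and the value $E_0$ supplied by Theorem 4.2, a randomized polynomial-time algorithm builds one program with*
$$N=O\big(n^2\log^6(nW/\varepsilon)\big)$$
*qubits. With probability at least $1-\varepsilon$, the law of its readout is within total variation distance $\varepsilon$ of $P(\cdot\mid H_p,\gamma)$.*

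The effective temperature is thus a free parameter of the encoding. At finite $\gamma$, real coefficients are handled by rounding those of $\gamma H_p$ to multiples of $\varepsilon/n^2$. This changes the distribution by $O(\varepsilon)$.

**The qubit count is nearly optimal.** Transfer matrices sample any program on $N$ qubits in time $2^{O(\sqrt N)}$. Under rETH, Max-Cut on $n$ vertices has no $2^{o(n)}$-time algorithm. So no efficient scheme of any kind achieves Theorem 4.2 with $o(n^2)$ qubits, even for unit weights.

## 5. Energy Scale Degradation for Faithful Encodings

We now show that the degradation found in [1] is unavoidable for a broad class of encodings. In this section the hardware may be any *quasi-planar* graph. This means that qubits sit at points of $\mathbb Z^2$, with boundedly many per point, and couplers have bounded length. Coefficients are bounded, and $\beta$ is a fixed known rational. The Chimera, Pegasus and Zephyr graphs are examples. Implicit constants may depend on the hardware.

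An encoding is *faithful at $\gamma$* if it runs in randomized polynomial time and maps $H_p$ to a hardware Hamiltonian $H_e$ and numbers $\gamma'\ge\gamma$ and $F$ such that, with probability at least $3/4$,
$$\big|\ln Z(H_e,\beta)-\ln Z(H_p,\gamma')-F\big|\le n.$$

This is a weak requirement. A rescaled minor-embedding with chain consistency probability $P_{cc}$ satisfies
$$P_{cc}\,Z(H_e,\beta)=e^F\,Z(H_p,\beta_{\rm eff}),$$
where $-F/\beta$ is the energy of the intact chain couplers. It is therefore faithful at $\beta_{\rm eff}$ as soon as $P_{cc}\ge e^{-n}$. The same applies to parity and nested encodings whose consistent states have probability at least $e^{-n}$.

Let $\mathcal C(n,\Delta)$ consist of the $n$-spin problems of degree at most $\Delta$ whose coefficients are at most $c_0$ in absolute value and which satisfy $\max|H_p|\le c_0n\sqrt\Delta$. By Hoeffding's inequality and a union bound, random $\pm1$ couplings on any graph of maximum degree $\Delta$ give such a problem with high probability.

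**Theorem 5.1 (Qubit–Energy Trade-off).** *There are absolute constants $c_0,c_1$ with the following property. Let $\Delta$ and $\gamma$ be polynomial-time computable functions of $n$ with $c_0\le\Delta\le n$ and $c_0/\sqrt\Delta\le\gamma\le n$.*

1. *Under rETH, every encoding of $\mathcal C(n,\Delta)$ that is faithful at $\gamma$ uses, in the worst case and for infinitely many $n$,*
$$N\ge\frac{\gamma\sqrt\Delta\;n^2}{\log^{c_1}n}\quad\text{qubits.}$$
2. *On the square lattice with $\beta>\beta_c$, there is such an encoding with $N=O(\gamma\sqrt\Delta\,n^2\log^6n)$ for all large $n$.*

With $n^{2+o(1)}$ qubits, no faithful encoding can guarantee more than $\beta_{\rm eff}=n^{o(1)}/\sqrt\Delta$. This confirms, under rETH, the prediction of [1] that better minor-embedding algorithms will not remove the loss. The programs of Theorems 4.2 and 4.3 are not subject to this bound, because their windows are placed using the machine's own samples.

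## 6. Conclusion

Sparse connectivity does not force energy scale degradation. A square lattice that is cold enough to be a ferromagnet can, at equilibrium, optimize and sample every Ising problem with nearly quadratically many qubits. The $\sqrt\Delta$ loss is the price of representing the whole energy range in one efficiently computed Hamiltonian.

The construction is asymptotic, and its constants are far too large for current devices. It tolerates control errors of order about $n^{-1/2}$, but we have no guarantee for errors of constant size. It also gives no bound on equilibration time, which for classical dynamics must be exponential in $n$ in the worst case under rETH.

Three questions remain. Can the polylogarithmic overhead be made constant? Can a single program replace the binary search? Can an encoding of this size equilibrate quickly whenever the logical problem does?

## A. Appendix

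### A.1 Proof of Lemma 3.1

*The array.* Order the bus columns as $s_1$, the bits of $y_1$, $s_2$, the bits of $y_2$, and so on. In each layer, two $D$-bit accumulators run from left to right, with one bit of each per row. One collects the fingerprint sum, and the other collects $\sum_is_iy_i$. Every row also forwards $s_i$ across the columns of $y_i$.

A bus column adds to each accumulator one of at most four hard-wired constants, selected by its bus bit and by $s_i$. This takes a column of full adders, with carries moving down. We compute modulo $2^D$, with $D=O(L)$ large enough that the final signed values do not overflow.

A bounded number of further columns test the fingerprint, subtract $\theta$, and clip the result to $[0,R]$. Each of them adds or compares a constant, broadcasts a bit, or overwrites the accumulator according to a broadcast bit. Finally, one column per coin takes $\chi_j$ as free input, compares it with $\alpha_j$, and performs the coin test.

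Horizontal wires point right, and in each column all vertical wires point the same way. So the array is acyclic. It has $O(nB)$ columns and $KD+1$ rows.

*The tiles.* Write each cell with AND and NOT gates, and draw it in a square with its ports and free inputs at fixed positions. Replace each crossing by a planar crossover circuit [23]. There are boundedly many cell types, so all of them can be drawn on one sufficiently fine grid. Wires become lattice paths, which may branch, and AND gates become unit squares.

Identify the bit 1 with the spin $+1$. A wire edge contributes $1-z_uz_v$, and a NOT edge contributes $1+z_uz_v$. A constant 1, a test output or an unused site contributes $1-z_v$.

An AND square has corner bits $x,x',y,o$ in cyclic order, with inputs $x,y$ and output $o$. It contributes
$$4\big[x'y-2xo-2yo+3o+2(x-x')^2\big].$$
If $x'=x$, the bracket is Rosenberg's penalty [24], which is 0 when $o=xy$ and at least 1 otherwise. If $x'\ne x$, the bracket is at least $-1+2=1$. In spin variables, this term has integer coefficients and uses only the four edges of the square.

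Replace each linear term $bz_u$ of an AND square by $bz_uz'+(|b|+1)(1-z')$, where $z'$ is a new spin next to the corner $u$. There is room for it, because each corner has two outside neighbors and at most one wire. The term is unchanged if $z'=1$, and it increases by at least 2 if $z'=-1$.

Let $G_c$ be the sum of the terms of cell $c$, including the wire edges that enter its tile. Each gadget is nonnegative and vanishes exactly when its output spins are correct, or its test passes. Properties 1–3 follow. ∎

### A.2 Proof of Lemma 3.2

The *record* of $z$ lists its faulty cells and, for each of them, the values of the spins in its tile and at its incoming ports. There are at most $(2^qM)^j$ possible records with $j$ cells, and this set does not depend on the fingerprints. Fix one record. Call a layer *clean* if it contains no listed cell. At most $j$ layers are not clean.

A cell that is not listed passes its bus bit on unchanged. For a listed cell, the record tells whether the bit is flipped. So there are bit strings $d_1,\dots,d_K$, determined by the record alone, such that every $z$ with this record satisfies
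$$w_k(z)=w_1(z)\oplus d_k.$$

By property 3 and induction along the acyclic order, $z$ is determined by its record, the word $w=w_1(z)$ and the coins. A clean layer computes correctly on the word it receives. Hence $w\oplus d_k$ passes its fingerprint test, and its coins lie in a set of size $Va(w\oplus d_k)$. Any other layer has at most $V$ coin values. Since $g\le1$, the record contributes at most
$$V^K\sum_w\ \prod_{k\text{ clean}}g(w\oplus d_k)\,a(w\oplus d_k)\,\mathbf 1\{w\oplus d_k\text{ passes fingerprint }k\}.$$

The fingerprints are independent, and factor $k$ has expectation at most $f(w\oplus d_k)$. Since $f\ge1/Q$, we may insert the factors of the remaining layers at a cost of $Q^j$. The expected contribution is therefore at most
$$Q^jV^K\sum_w\prod_{k=1}^Kf(w\oplus d_k)\ \le\ Q^jV^K\sum_w\frac1K\sum_{k=1}^Kf(w\oplus d_k)^K\ =\ Q^jV^K\sum_wf(w)^K.$$
The inequality is the AM–GM inequality. The equality holds because $w\mapsto w\oplus d_k$ is a bijection. Summing over records proves the lemma. ∎

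### A.3 Proof of Lemma 3.3

Distances are in the maximum norm. For a large integer $\rho$, let $S$ be a square of side $\ell=11\rho(T+1)$. Place the terminals along each side at the multiples of $11\rho$, omitting the corners.

Call a dual path *long* if its ends are at distance at least $\rho$. By (1), under the free measure on any rectangle inside $S$, a long dual path exists with probability at most
$$\delta=C(\ell+2)^4e^{-c\rho}.$$

For a terminal $u$, let $S_u$ consist of the sites of $S$ within distance $5\rho$ of $u$. These rectangles are disjoint and congruent. Let $F_u$ be the event that an open path joins $u$ to a site at distance $2\rho$. Define $m=\phi_{S_u}(F_u)$, which does not depend on $u$.

*Bounds on $m$.* Closing the three edges at $u$ prevents $F_u$, so $1-m\ge e^{-6\beta_2}$.

If $F_u$ fails, a dual path surrounds the cluster of $u$. Its two ends lie just outside the side of $S$ that contains $u$, one on each side of $u$. There are $j$ such pairs of ends at distance $j$. Choose a constant $j_0$ with $\sum_{j\ge j_0}Cje^{-cj}\le\frac12$. By (1), with probability at least $\frac12$ there is no such path with $j\ge j_0$. Opening the $2j_0$ boundary edges nearest to $u$ excludes the paths with $j<j_0$. Both events are increasing, so the FKG inequality gives
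$$m\ge m_0:=\tfrac12(\tanh\beta_1)^{2j_0}.$$

*Near independence.* Let $\phi^1$ be the measure on $S_u$ with its three inner sides wired. Given the edges outside $S_u$, the $\phi_S$-probability of $F_u$ lies between $m$ and $\phi^1(F_u)$.

Consider the half-annulus at distances $3\rho$ to $4\rho$ from $u$. Unless a long dual path crosses it, it contains an open path that surrounds $u$ and has both ends on the side of $S$. Under $\phi_{S_u}$, condition on the outermost such path. The edges inside it then have the FK law with that path wired, which dominates their law under $\phi^1$. Hence $m\ge(1-\delta)\phi^1(F_u)$.

So the conditional probability of $F_u$ always lies in $[m,m+\delta]$. For every set $Y$ of terminals, it follows that
$$\Big|\phi_S\Big(\bigcap_{u\in Y}F_u\Big)-m^{|Y|}\Big|\le4T\delta.\tag{4}$$

*Correlations.* Suppose that $S$ has no long dual path. Two distinct open clusters are separated by a minimal cut of closed edges. This cut is a dual circuit, or a dual path with both ends outside $S$. Its diameter is less than $\rho$, so one of its two sides has diameter at most $\rho$. Hence all terminals $u$ for which $F_u$ holds lie in one cluster. A terminal for which $F_u$ fails shares its cluster with no other terminal.

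By the Edwards–Sokal coupling, $\langle\prod_{u\in Y}\tau_u\rangle$ is the probability that every cluster contains an even number of points of $Y$. It is 0 for odd $|Y|$. For even $|Y|$, it is within $(4T+1)\delta$ of $m^{|Y|}$, by (4) and the preceding paragraph.

The mixture in the lemma has moments exactly $0$ and $m^{|Y|}$ in these two cases. By Fourier inversion, the two laws differ by at most $(4T+1)\delta$ at every $\tau$. The mixture gives every $\tau$ probability at least $(e^{-6\beta_2}/2)^{4T}$. A suitable $\rho=O(T+\log(1/\zeta))$ therefore makes the relative error at most $\zeta$. ∎

### A.4 Proof of Lemma 3.4

Let $\kappa_0=\operatorname{artanh}(m_0^2\tanh\beta_1)$, and set
$$t=\Big\lceil\max\Big\{\frac{\lambda}{\kappa_0},\ \frac{\ln(4M'/\varepsilon)}{m_0^2}\Big\}\Big\rceil,\qquad T=(2q+3)t,\qquad\zeta=\frac{\varepsilon}{20tM'}.$$
Replace each spin of $G$ by the square of Lemma 3.3, with internal couplings $-1$. Place the squares side by side, so that facing terminals are lattice neighbors. Use disjoint sets of terminals for three purposes.

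- For each edge $uv$, join $t|A_{uv}|$ facing pairs by couplings $\operatorname{sign}A_{uv}$.
- In block $v$, put the field $-1$ on $tp_v$ terminals.
- In block $v$, let $\hat z_v$ be the majority of $2t+1$ further terminals.

All other coefficients are zero.

Sum out the spins that are not terminals. Then replace the terminal law of each block $v$ by the mixture of Lemma 3.3, with hidden sign $z_v$. After normalization, every probability changes by a factor of at most $((1+\zeta)/(1-\zeta))^{M'}\le1+\varepsilon/4$.

In the new measure, sum over the terminals for fixed $z$. Define $\kappa'\ge\kappa\ge\kappa_0$ by $\tanh\kappa=m^2\tanh\beta$ and $\tanh\kappa'=m\tanh\beta$. A coupling $J=\pm1$ between blocks $u$ and $v$ gives the factor
$$\cosh\beta-Jm^2z_uz_v\sinh\beta=\frac{\cosh\beta}{\cosh\kappa}\,e^{-\kappa Jz_uz_v}.$$
A field in block $v$ gives the factor $\frac{\cosh\beta}{\cosh\kappa'}e^{\kappa'z_v}$. So the law of $z$ is proportional to
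$$\omega(z)=\exp\Big(-t\kappa\,G(z)-t(\kappa'-\kappa)\sum_vp_v(1-z_v)\Big).$$
This is at most $e^{-\lambda G(z)}$. By property 1 of Lemma 3.1, it equals 1 when $G(z)=0$.

Given $z$, the readout terminals are independent, with mean $mz_v$ in block $v$. By Hoeffding's inequality, each majority is wrong with probability at most $e^{-tm^2}\le\varepsilon/(4M')$. ∎

### A.5 Proof of Theorem 4.1

We have $\lambda+\log(M'/\varepsilon)=O(L)$, so the blocks have side $O(L^2)$. Together with Lemma 3.1, this gives the size and the running time.

Call $z$ *good* if $G(z)=0$ and its word is valid. For every choice of fingerprints, exactly $V^Ka(w(s))^K$ good configurations have spin part $s$. Their total weight is $V^KZ_0$, where by (3)
$$Z_0=\sum_sa(w(s))^K\ge e^{-K}\ge4^{-K}.$$

By (2), the zero-energy configurations with an invalid word have expected total weight at most $(\varepsilon^2/8)V^KZ_0$.

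For the remaining configurations, apply Lemma 3.2 with $g\equiv1$. Then $f=a$ on valid words, and $\sum_wf(w)^K\le2Z_0$ by (2). A configuration with $j$ faulty cells has $\omega\le e^{-\lambda j}$, and $\Gamma e^{-\lambda}=\varepsilon^2/32$. The expected total of these upper bounds is at most
$$2V^KZ_0\sum_{j\ge1}(\varepsilon^2/32)^j\le(\varepsilon^2/8)\,V^KZ_0.$$

By Markov's inequality, with probability at least $1-\varepsilon$ we have
$$\sum_{z\text{ not good}}\omega(z)\le(\varepsilon/4)\,V^KZ_0.\tag{5}$$
The upper bounds used for $\omega$ do not depend on $\beta$, so (5) then holds for all $\beta\in[\beta_1,\beta_2]$ at once.

Assume (5). Each of the following steps changes the law of $\hat s_1$ by at most $\varepsilon/4$ in total variation.

1. Pass to the experiment of Lemma 3.4.
2. Remove the random flips.
3. Condition on $z$ being good.
4. Replace $a(w(s))^K$ by $e^{-\gamma H^{\theta,R}(s)}$, using (3).

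The resulting law is $P(\cdot\mid H^{\theta,R},\gamma)$. ∎

### A.6 Proof of Theorem 4.2

*One query.* Given $\theta$, use the layered encoding with $R=1$, $\gamma=4n$ and $\varepsilon=\frac12$. Then $K=5n$ and $L=O(\log(nW))$. Suppose that $E_0\le\theta$. Let $\mathcal B$ be the event that $H_p(\hat s_k)>\theta$ for all $k$.

For $w=(s,y)$, set $g(w)=1/8$ if $H_p(s)\le\theta$, and $g(w)=1$ otherwise. In the experiment of Lemma 3.4, the $K$ readouts use disjoint spins, and each is corrupted with probability at most $1/8$. So given $z$, the event $\mathcal B$ has probability at most $\prod_kg(w_k(z))$.

A valid word with $H_p(s)\le\theta$ has $f(w)^K=8^{-5n}$. Any other valid word has $f(w)^K\le\frac98e^{-4n}$, by (3). Together with (2), this gives
$$\sum_wf(w)^K\le2^{n+1}e^{-4n}.$$
The word of a ground state has $a=1$, so $\sum_z\omega(z)\ge V^K$ for all fingerprints. Averaging over the fingerprints, Lemmas 3.2 and 3.4 give, for $n\ge2$,
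$$\Pr(\mathcal B)\le\frac98\cdot2^{n+1}e^{-4n}\sum_{j\ge0}(\Gamma e^{-\lambda})^j\le\frac92\,2^ne^{-4n}\le e^{-2n}.$$

*Control errors.* Let $\mu$ be the Gibbs measure of $H_e$, and let $\mu'$ be that of $H_e+X$. Here $X$ has at most $3N$ independent centered Gaussian coefficients, each of variance at most $\eta^2$. Put $\bar X=X-\mu(X)$. Jensen's inequality gives $\mu(e^{-\beta\bar X})\ge1$, so
$$\mu'(\mathcal B)\le\mu\big(\mathbf 1_{\mathcal B}\,e^{-\beta\bar X}\big).$$
At each configuration, $\bar X$ is a centered Gaussian of variance at most $12N\eta^2$. Averaging over the errors,
$$\mathbb E\,\mu'(\mathcal B)\le e^{6\beta^2\eta^2N}\mu(\mathcal B).$$
For the stated $\eta$, the exponent is at most $n$. So a query fails with probability at most $e^{-n}$.

*Binary search.* Keep a configuration $s^*$, initially arbitrary, and a lower bound $E_-$, initially $-W$. While $E_-<H_p(s^*)$, query
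$$\theta=\big\lfloor(E_-+H_p(s^*))/2\big\rfloor$$
with fresh fingerprints. If some readout has energy at most $\theta$, make it the new $s^*$. Otherwise set $E_-=\theta+1$.

Unless a query fails, $E_-\le E_0\le H_p(s^*)$ holds throughout. The interval starts with at most $2W+1$ integers and is halved at each step. After at most $B$ queries, $s^*$ is a ground state. ∎

### A.7 Proof of Theorem 4.3

Set
$$\Lambda=n+\lceil\ln(2/\varepsilon)\rceil,\qquad\gamma'=\min\{\gamma,\Lambda\},\qquad\theta=E_0,\qquad R=\min\{2W,\lceil\Lambda/\gamma'\rceil\}.$$
Then $\gamma'R\le2\Lambda=O(n)$.

Compare the weights $e^{-\gamma(H_p(s)-E_0)}$ and $e^{-\gamma'H^{\theta,R}(s)}$. Both equal 1 on ground states. If $\gamma\le\Lambda$, they differ only where $H_p(s)-E_0>R$, and such a state exists only when $R=\lceil\Lambda/\gamma\rceil$. If $\gamma>\Lambda$, then $R=1$ and they differ only on excited states. In either case, wherever the weights differ, both are at most $e^{-\Lambda}$.

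So each distribution gives mass at most $2^ne^{-\Lambda}\le\varepsilon/2$ to the set where the weights differ, and their conditional laws off that set agree. Their total variation distance is therefore at most $\varepsilon/2$. Apply Theorem 4.1 with $\gamma'$ and $\varepsilon/2$. ∎

### A.8 Proof of Theorem 5.1

**Lower bound.** We construct hard problems whose ground energies differ by order $n\sqrt\Delta$. We then show that a small faithful encoding would distinguish them too quickly.

*Hard instances.* Take a Not-All-Equal-3SAT instance from Section 2.3, with $\mu$ clauses. Let $c_2$ be a large integer depending only on $\xi$, and set
$$n=(6+2c_2)\mu,\qquad k=\Big\lfloor\frac{\Delta}{d(6+2c_2)}\Big\rfloor\le\mu.$$
By choosing $c_0$ large, we may assume that $k$ exceeds any given constant. Add clauses on fresh variables until the number of clauses, $\mu'\le2\mu$, is a multiple of $k$. In the unsatisfiable case, every assignment still violates a fraction $\xi/2$ of the clauses. Split the clauses into groups of size $k$.

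To a clause with literal values $l_1,l_2,l_3\in\{\pm1\}$, associate the vector $(l_1-l_2,\ l_2-l_3,\ l_3-l_1)$. It has two nonzero entries if the clause is satisfied, and none otherwise. Concatenating over group $i$ gives a vector $v_i(x)\in\{0,\pm2\}^{3k}$ that is linear in the assignment $x$. It has $2\sigma_i(x)$ nonzero entries, where $\sigma_i(x)$ counts the satisfied clauses of the group.

Let $\Phi$ be a $c_2k\times3k$ matrix of independent random signs. If $v\in\{0,\pm2\}^{3k}$ has $2\sigma$ nonzero entries, the mean displacement of a simple random walk gives
$$\mathbb E\|\Phi v\|_1=c_2k\big(4\sqrt{\sigma/\pi}+O(1)\big).$$
Changing one entry of $\Phi$ changes $\|\Phi v\|_1$ by at most 4. By McDiarmid's inequality, a deviation of more than $(\xi/20)c_2k^{3/2}$ from the mean has probability at most $2\exp(-\xi^2c_2k/9600)$. There are at most $27^k$ vectors $v$. So for large $c_2$ and $k$, with probability at least $0.99$, all of them satisfy
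$$\|\Phi v\|_1=\frac{4c_2k^{3/2}}{\sqrt\pi}\Big(\sqrt{\sigma/k}\pm\frac\xi{20}\Big).\tag{6}$$

Assume (6). Give group $i$ new spins $y_i\in\{\pm1\}^{c_2k}$, and define
$$H_p(x,y)=\sum_iy_i^{\top}\Phi\,v_i(x),\qquad\text{so that}\qquad-E_0=\max_x\sum_i\|\Phi v_i(x)\|_1.$$
There are at most $(3+c_2)\mu'\le n$ spins, and we pad with isolated ones. The couplings are integers of magnitude at most $2d$. The degree is at most $\max\{3k,dc_2k\}\le\Delta$.

Let $U=4c_2\mu'\sqrt{k/\pi}$. Then $U=\Theta(n\sqrt\Delta)$, with constants independent of $c_0$. In the satisfiable case, (6) gives $-E_0\ge U(1-\xi/20)$. In the other case, concavity of the square root gives
$$-E_0\le U\big(\sqrt{1-\xi/2}+\xi/20\big)\le U(1-\xi/5).$$
The two cases differ by more than $\xi U/10$. In both, $\max|H_p|=-E_0\le2U$. Hence $H_p\in\mathcal C(n,\Delta)$ when $c_0$ is large.

*Cutting the hardware.* Apply the faithful encoding to obtain $H_e$ on $N$ qubits. For an integer $b$, consider the $b$ diagonal shifts of the partition of $\mathbb Z^2$ into $b\times b$ squares. Each coupler joins different squares for only $O(1)$ shifts. So some shift cuts $O(N/b)$ couplers, and deleting them changes $\ln Z(H_e,\beta)$ by $O(N/b)$. Transfer matrices compute the remaining log-partition function to within 1, in time $2^{O(b)}\operatorname{poly}(n)$.

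We have $0\le\ln Z(H_p,\gamma')+\gamma'E_0\le n\ln2$. By faithfulness, we therefore obtain $E_0$ with error at most
$$\frac{2n+O(N/b)}{\gamma}.$$
Since $\gamma\sqrt\Delta\ge c_0$, the term $2n/\gamma$ is at most $\xi U/100$ for large $c_0$. The other term is at most $\xi U/100$ for some
$$b=O\Big(1+\frac{N}{\gamma n\sqrt\Delta}\Big).$$
This decides the original formula with probability at least $0.99\cdot\frac34>\frac23$.

Take $c_1=c_*+1$, and suppose that $N<\gamma\sqrt\Delta\,n^2/\log^{c_1}n$ for all large $n$. The running time is then $2^{O(n/\log^{c_1}n)}$. Since $n=O(\nu\log^{c_*}\nu)$, this is $2^{o(\nu)}$, which contradicts rETH.

**Upper bound.** Let $W'=\min\{W,\lceil c_0n\sqrt\Delta\rceil\}$. Use the layered encoding with $\theta=-W'$, $R=2W'$ and $\varepsilon=\frac14$. No energy is clipped. We have $K=O(\gamma n\sqrt\Delta)$ and $L=O(\log n)$, which gives the stated size.

Let $Z_\square$ be the partition function of one block. Let $n_J$ and $n_h$ be the numbers of nonzero inter-block couplings and nonzero fields. Combine the computation in A.4 with (3) and (5). With probability at least $3/4$, $Z(H_e,\beta)$ is within a constant factor of
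$$\Big(\frac{Z_\square}{2}\Big)^{M'}\Big(\frac{\cosh\beta}{\cosh\kappa}\Big)^{n_J}\Big(\frac{e^{\kappa'}\cosh\beta}{\cosh\kappa'}\Big)^{n_h}e^{t\kappa G_0}\,V^Ke^{\gamma\theta}\cdot Z(H_p,\gamma).$$

It remains to compute the logarithm $F$ of the prefactor. The block is a planar model with zero field. So $Z_\square$ and the correlation of two terminals can be computed in polynomial time [25]. By Lemma 3.3, that correlation is within $\zeta\le1/(tM')$ of $m^2$. The derivative of $F$ with respect to $m$ is $O(tM')$, and $m\ge m_0$. We thus obtain $F$ up to an additive $O(1)$, and the encoding is faithful at $\gamma$ for all large $n$. ∎
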